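# Sharp Limits on Imposing Nonlinear Constraints by Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized Laplace-type estimators impose equality constraints only approximately. We determine how small the violation can be if one-sided credible bounds are to remain valid, uniformly over linear functions of the parameter and over $n^{-1/2}$ neighborhoods of its true value. We assume local asymptotic normality, the information equality and, for the constructions, global regularity conditions. The prior may be any nonrandom sequence that yields the usual first-order normal limit. Suppose the constraint set does not curve equally in all tangent directions. Then a mean violation of $S/n$ forces undercoverage of at least $c(1+S)^{-3}e^{-\rho S/\omega}$, where $\rho$ and $\omega$ are explicit functions of the level and the curvature. For a single constraint, a truncated Cauchy kernel attains this exponent. The $\ell_p$ penalties achieve only the order $S^{-2}$. Cauchy tails give uniform validity with violations of order $1/n$ in probability, and lighter tails cannot.

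**Keywords:** Laplace-type estimators, constraint relaxation, uniform coverage, lower bounds

**JEL Codes:** C11, C12, C13

## 1 Introduction

Gallant, Hong, Leung and Li (2022), henceforth GHLL, impose a constraint $g(\theta)=0$ by multiplying the prior by a kernel $\kappa(\lambda_n\sqrt n\,g(\theta))$ and sampling from the resulting quasi-posterior. They prove pointwise validity of credible intervals under conditions that include $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. The second requirement, their Assumption 6(c), means that the draws miss the constraint by much more than $1/n$. (Our references to their numbering follow the version of November 2020.) It is natural to ask whether a larger penalty, another kernel, or an altogether different prior could impose the constraint more tightly.

We answer this question for one-sided credible bounds on linear functions of $\theta$. The level is fixed, and coverage is measured in the worst case over the functions and over local parameter values. We use a version of the local asymptotic normality framework of GHLL, with the information equality. The criterion may be nonsmooth and may identify the parameter only on the constraint set.

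We first show that their rate condition is exactly right for their own penalties. If the constraint set has dimension at least two and nonzero curvature at the true value, the $\ell_p$ bounds are uniformly valid if and only if $\lambda_n/\sqrt n\to0$.

Our main result applies to every nonrandom sequence of priors whose quasi-posterior has the first-order normal limit found by GHLL. The priors need not be smooth, symmetric, or of kernel form. Let $\omega$ be the spread of the principal curvatures of the constraint set in the information metric, and suppose $\omega>0$. If the mean violation is $S/n$, then the level $1-\tau$ bounds undercover by at least
$$c\,(1+S)^{-3}\exp(-\rho_\tau S/\omega),\qquad \rho_\tau=\sqrt{2\pi}\int_0^{\Phi^{-1}(1-\tau)}e^{s^2/2}\,ds .$$
In particular, no such prior combines uniform validity with a mean violation of order $1/n$. In this sense Assumption 6(c) cannot be removed by changing the prior.

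The $\ell_p$ penalties are nevertheless far from this bound, since their undercoverage is of order $S^{-2}$. For a single constraint, we construct a kernel that attains the exponent $\rho_\tau/\omega$. For any number of constraints, we obtain the optimal order of the $q$th moment of the violation for every $q\ge1$. We also give a Cauchy-tailed prior with uniformly valid bounds whose intervals have length $O_P(1/n)$ in directions normal to the constraint set. If $\omega=0$, the obstruction disappears once the constraint is shifted by a suitable multiple of $1/n$.

**Related Literature.** Laplace-type estimators were developed by Chernozhukov and Hong (2003). Duan et al. (2020) bound the difference between relaxed and exactly constrained posteriors for fixed data. Rosen and Xu (2026) note that a relaxation whose strength is linear in $n$ leaves an asymptotic covariance of full rank. These results concern particular kernels, and we know of no earlier lower bound on the relaxation needed by an arbitrary prior.

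The effect of curvature on the coverage of credible bounds is classical; see Stein (1959) and Fraser (2011). Datta (1996) studies when one smooth prior can match coverage for several functions at once. The curvature term in our expansions is of this familiar kind. Our contribution is to determine how far from the constraint set a prior must place its mass to offset that term. The reduction to translation-invariant priors borrows the averaging idea of the Hunt–Stein theorem (Lehmann and Romano, 2005, chapter 8).

The difficult functions are those whose derivative along the constraint set nearly vanishes, as in Kasy (2019) and Chen and Fang (2019). Near such points, Bei and Navjeevan (2026) rule out regular estimators and, under a regularity condition, quantile-unbiased ones. Their result does not restrict conservative bounds. They and Andrews and Mikusheva (2016) obtain valid procedures based on minimum-distance tests, to which our lower bound does not apply. Inflating a variance to dominate a second-order term is a known device (Shi, 2015; Verdinelli and Wasserman, 2024), and a soft constraint turns out to act in a similar way. Cauchy tails are also familiar from sparse estimation (Carvalho et al., 2010), where they protect against false restrictions. Here the restrictions are true.

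**Outline.** Section 2 gives the setting and treats the $\ell_p$ penalties. Section 3 states the lower bound, and section 4 constructs priors that attain it. Section 5 concludes. Appendix A lists notation and Appendix B contains the proofs.

## 2 Penalized Priors and Uniform Coverage

Let $\Theta\subset\mathbb R^K$ and $\bar\Theta=\{\theta\in\Theta:g(\theta)=0\}$, where $g$ has $J\ge1$ components and $d=K-J\ge1$. The data $\mathcal X_n$ have law $P_{n,\theta}$ for some $\theta\in\bar\Theta$. A real-valued criterion $\hat Q_n$ and a nonrandom prior $\Pi_n$ on $\Theta$ define the quasi-posterior
$$\Pi_n(d\vartheta\mid\mathcal X_n)\propto e^{n\hat Q_n(\vartheta)}\,\Pi_n(d\vartheta).$$
We write $\Pi=(\Pi_n)$. The $\ell_p$ priors of GHLL have densities proportional to
$$\pi_0(\theta)\,\kappa_p\big(\lambda_n\sqrt n\,g(\theta)\big),\tag{1}$$
where $\kappa_p(t)=\exp(-\sum_j|t_j|^p)$ for $1\le p<\infty$ and $\kappa_\infty(t)=1(\|t\|\le1)$. We take $\pi_0$ to be continuous and positive.

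Fix $\theta_0\in\bar\Theta$ and $\tau\in(0,1/2)$. Let $\phi^*_\tau(a)$ be the smallest $\tau$th quasi-posterior quantile of $a'\vartheta$, and let $\bar\Theta_n(B)=\{\theta\in\bar\Theta:\sqrt n\|\theta-\theta_0\|\le B\}$. The *undercoverage* of $\Pi$ is
$$\delta(\Pi)=\sup_B\ \limsup_{n\to\infty}\ \sup_{\theta\in\bar\Theta_n(B)}\ \sup_{a\ne0}\ \big(P_{n,\theta}(a'\theta<\phi_\tau^*(a))-\tau\big)_+ .$$
Upper credible bounds are included by changing the sign of $a$. We call the bounds *uniformly valid* if $\delta(\Pi)=0$.

For a nondecreasing, left-continuous function $f\ge0$, the *slack* of $\Pi$ is
$$S(f)=\sup_B\ \limsup_{n\to\infty}\ \sup_{\theta\in\bar\Theta_n(B)}E_{n,\theta}\int\min\{f(n\|g(\vartheta)\|),B\}\,\Pi_n(d\vartheta\mid\mathcal X_n).$$
The truncation at $B$ discards events of vanishing probability, which only strengthens a lower bound. We write $S_q$ for the slack with $f(s)=s^q$, and $\bar S(t)$ for the slack with $f(s)=1(s>t)$. Thus $S_1/n$ is the asymptotic mean violation.

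### 2.1 Assumptions

Stochastic orders refer to $P_{n,\theta_0}$ unless stated otherwise.

**Assumption 1.** *$\Theta$ is compact and contains $\theta_0$ in its interior. The function $g$ is twice continuously differentiable on a neighborhood of $\Theta$, and its $K\times J$ matrix of gradients $G(\theta)$ has rank $J$ on $\bar\Theta$.*

Put $G_0=G(\theta_0)$ and $\Gamma_n(h)=n\{\hat Q_n(\theta_0+h/\sqrt n)-\hat Q_n(\theta_0)\}$.

**Assumption 2.** *(a) There are $\Delta_n=O_P(1)$ and a positive semidefinite $H_0$ such that, for every $r_n\to0$,*
$$\sup_{\|h\|\le\sqrt n r_n}\frac{|\Gamma_n(h)-\Delta_n'h+\frac12h'H_0h|}{1+\|h\|^2}=o_P(1).$$
*There is a $K\times d$ matrix $R$ with $R'G_0=0$ and $R'H_0R=I_d$.*

*(b) If $\theta_n\in\bar\Theta$ and $\sqrt n(\theta_n-\theta_0)\to R\mu$, then $P_{n,\theta_n}$ is contiguous to $P_{n,\theta_0}$, and $Z_n=R'\Delta_n\rightsquigarrow N(\mu,I_d)$ under $P_{n,\theta_n}$.*

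Part (a) is the quadratic expansion used by GHLL, with $R$ normalized. Part (b) adds their information equality and the regularity of the constrained estimator. We call $\theta_n$ as in (b) a *local sequence*.

The next condition keeps the quasi-posteriors of our constructions near $\theta_0$. The lower bound in section 3 does not use it.

**Assumption 3.** *$\sup_\Theta|\hat Q_n-Q|=o_P(1)$ for a continuous $Q$ whose unique maximizer over $\bar\Theta$ is $\theta_0$. Also, $\sup_h\Gamma_n(h)/(1+\|h\|)=O_P(1)$, with the supremum over $\sqrt n(\Theta-\theta_0)$.*

We call $\Pi$ *efficient* if the bounded Lipschitz distance between the quasi-posterior law of $\sqrt n(\vartheta-\theta_0)$ and $N(RZ_n,RR')$ is $o_P(1)$. This is the first-order limit that GHLL obtain in their Theorem 2 and Remark 3.

The curvature of the constraint set enters through
$$A_\eta=-R'\,\nabla^2(\eta'g)(\theta_0)\,R,\qquad \omega=\max\,(e_2'A_\eta e_2-e_1'A_\eta e_1),$$
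where the maximum is over unit vectors $\eta\in\mathbb R^J$ and $e_1,e_2\in\mathbb R^d$. Thus $\omega=0$ exactly when every $A_\eta$ is a multiple of the identity, that is, when $\theta_0$ is an umbilic point. This always holds for $d=1$ and is exceptional for $d\ge2$.

**Example 1.** Let $X_i$ be i.i.d. $N(\theta,I_K)$ and $\hat Q_n(\theta)=-\frac12\|\bar X-\theta\|^2$. Assumptions 2 and 3 then follow from Assumption 1. For the restriction $g(\theta)=\theta_3-\theta_1\theta_2$ at $\theta_0=0\in\mathbb R^3$, the eigenvalues of $A_1$ are $\pm1$, so $\omega=2$.

### 2.2 Large-Sample Theory

In the theorems, $c$ and $C$ are positive constants that depend only on $\tau$, the matrices $A_\eta$, and the exponents $p$ and $q$ where these appear.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\Pi$ be given by (1), with $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to\lambda\in[0,\infty]$. Then $\Pi$ is efficient, and $S_q$ is a constant multiple of $\lambda^{-q}$ for every $q>0$. Moreover:*

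*(a) $\delta(\Pi)\le C\min(\lambda^2,1)$.*

*(b) If $d\ge2$ and $A_\eta\ne0$ for some $\eta$, then $\delta(\Pi)\ge c\min(\lambda^2,1)$.*

*(c) There is $\lambda_0>0$ such that, if $\lambda\le\lambda_0$, then for every local sequence and all $a_n\ne0$,*
$$\liminf_{n\to\infty}P_{n,\theta_n}\big(\phi^*_\tau(a_n)\le a_n'\theta_n\le\phi^*_{1-\tau}(a_n)\big)\ge1-2\tau .$$

Under the conditions of (b), uniform validity is therefore equivalent to $\lambda=0$, and the undercoverage is of order $S_1^{-2}$ when $S_1$ is large. Part (c) shows that Assumption 6(c) can be relaxed if only the total coverage of an equal-tailed interval matters. The leading errors in the two tails cancel, although one endpoint may fail more often than its nominal rate.

## 3 A Lower Bound for Arbitrary Priors

Let $\varphi$ be the standard normal density and $z=\Phi^{-1}(1-\tau)$, so that $\rho_\tau=\int_0^z ds/\varphi(s)$.

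**Theorem 2.** *Let Assumptions 1 and 2 hold with $\omega>0$. There are $c,\delta_0>0$, not depending on the priors, such that every efficient $\Pi$ satisfies the following.*

*(a) If $S_1<\infty$, then*
$$\delta(\Pi)\ge c\,(1+S_1)^{-3}\exp(-\rho_\tau S_1/\omega).$$

*(b) If $q>1$, $0<\delta\le\delta_0$ and $\delta(\Pi)\le\delta$, then $S_q\ge c\,\delta^{-\min(q-1,\,q/2)}$.*

*(c) If $\delta(\Pi)=0$, then $\limsup_{t\to\infty}t\,\bar S(t)\ge\omega/\rho_\tau$.*

The proof uses linear functions whose gradients make an angle of order $m/\sqrt n$ with a normal direction $\eta$ and lean toward a tangent direction $e$. Curvature changes their noncoverage by about $\varphi(z)(\operatorname{tr}A_\eta-e'A_\eta e)/m$. A prior can remove a constant from this bias by shifting its mass off the constraint set. It cannot remove the dependence on $e$.

The remaining error, $\varphi(z)\omega/(2m)$, has to be offset by widening the quasi-posterior. This is necessary at every scale $m$ up to order $1/\delta$. Integrating over these scales shows that the mean slack is at least of order $\log(1/\delta)$.

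## 4 Optimal Penalties

For $0<\sigma\le L<T\le\infty$, let $k_{\sigma,L,T}$ be the probability density on $\mathbb R$ that is constant on $[-L,L]$, equals $\sigma/(2v^2)$ for $L<|v|\le T$, and vanishes elsewhere. For a shift $b\in\mathbb R^J$, consider the prior density proportional to
$$\pi_0(\theta)\prod_{j=1}^Jk_{\sigma,L,T}\big(ng_j(\theta)-b_j\big).\tag{2}$$
When $T=\infty$, we use the truncation point $T_n=n^{1/4}$ at sample size $n$, for large $n$. The corresponding penalty is flat near the constraint set and then grows logarithmically up to a hard cutoff.

Let $S_q^*(\delta)$ be the infimum of $S_q$ over all efficient $\Pi$ with $\delta(\Pi)\le\delta$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) If $\omega>0$, then as $\delta\downarrow0$,*
$$S_q^*(\delta)\asymp\begin{cases}\log(1/\delta),&q=1,\\ \delta^{1-q},&1<q\le2,\\ \delta^{-q/2},&q\ge2.\end{cases}$$
*These orders are attained by (2) for $q\le2$ and by (1) for $q\ge2$. If also $J=1$, then*
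$$\lim_{\delta\downarrow0}\frac{S_1^*(\delta)}{\log(1/\delta)}=\frac{\omega}{\rho_\tau}.$$

*(b) For suitable $\sigma,L,b$ and $T=\infty$, the prior (2) is efficient, $\delta(\Pi)=0$, and $\bar S(t)=O(1/t)$. If $J=1$, any $\sigma>\omega/\rho_\tau$ can be used, and $t\bar S(t)\to\sigma$. For unit vectors $a_n$, under every local sequence,*
$$\phi^*_{1-\tau}(a_n)-\phi^*_\tau(a_n)=O_P\big(\|R'a_n\|/\sqrt n+1/n\big).$$

*(c) If $\omega=0$, write $A_\eta=(\alpha'\eta)I_d$ with $\alpha\in\mathbb R^J$. Replace $g$ in (1) by $g+(d-1)\alpha/n$ and take $\lambda_n=\lambda\sqrt n$. For all sufficiently small $\lambda>0$, this prior is efficient, $\delta(\Pi)=0$, and $S_q<\infty$ for every $q>0$.*

Theorems 2(a) and 3(c) give a dichotomy. Under Assumptions 1–3, an efficient prior with uniformly valid bounds and finite mean slack exists if and only if $\omega=0$.

**Remark 1.** When $\omega>0$, the $\ell_p$ penalties need $S_q$ of order $\delta^{-q/2}$ to keep the undercoverage below $\delta$. They are therefore rate optimal for $q\ge2$ and suboptimal for $1\le q<2$. For $a$ normal to the constraint set, their intervals have length of order $1/(\lambda_n\sqrt n)$ (GHLL, equation (16)). This is of larger order than $1/n$ whenever their one-sided bounds are uniformly valid. Theorem 3(b) achieves $1/n$.

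**Example 2.** For $\tau=0.05$, $\rho_\tau\approx7.06$. Under the restriction in Example 1, the least mean slack is thus asymptotic to about $0.28\log(1/\delta)$, while every $\ell_p$ penalty needs order $\delta^{-1/2}$. For the normalization $g(\theta)=(\|\theta\|^2-1)/2$ in the same Gaussian model, $\omega=0$ and $\alpha=-1$. Theorem 3(c) then penalizes toward the slightly larger sphere $\|\theta\|^2=1+2(K-2)/n$.

## 5 Conclusion

At a point where $\omega>0$, uniformly valid one-sided inference limits how tightly an efficient prior can impose a constraint. The mean violation cannot be of order $1/n$, although the typical violation can be if the prior has Cauchy tails. The constants in the mean and tail bounds are exact for one constraint; for several constraints we have determined only the orders. The results do not cover data-dependent priors, such as the adaptive priors of GHLL. We have not computed the constant $L$ in (2) or studied the mixing of MCMC under that prior.

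## A Notation

| Symbol | Meaning |
|---|---|
| $R^+$ | $(R'R)^{-1}R'$ |
| $h,\ x,\ v$ | $\sqrt n(\vartheta-\theta_0)$, $\ R^+h$, $\ ng(\vartheta)$ |
| $e$ | a unit vector in $\mathbb R^d$ |
| $\varphi_d$ | the $N(0,I_d)$ density |
| $\xi,\ \zeta$ | $\xi\sim N(0,I_d)$ and $\zeta=\xi-(e'\xi)e$ |
| $W,\ Y$ | $W\sim N(0,4I_d)$ and $Y\sim N(ze,\,2I_d-ee')$ |
| $\gamma(w)$ | a quadratic $\frac12w'Aw+b_0$, with $A$ symmetric |
| $\chi$ | $\operatorname{tr}A-e'Ae+b_0$ |
| $\psi(t)$ | $\frac12\{\Phi(-z+t)+\Phi(-z-t)\}-\tau$, for $t\in[-\infty,\infty]$ |

Constants in estimates involving $\gamma$ are uniform over $e$ and over bounded sets of $(A,b_0)$.

## B Proofs

### B.1 Gaussian estimates

The function $\psi$ is even, with $\psi'(t)=\varphi(z)e^{-t^2/2}\sinh(zt)$. Hence it increases on $[0,\infty]$ and $\psi(t)\asymp\min(t^2,1)$. Also,
$$I_\psi:=\int_0^\infty\frac{\psi(t)}{t^2}\,dt=\int_0^\infty\frac{\psi'(t)}t\,dt=\varphi(z)\int_0^z\!\!\int_0^\infty e^{-t^2/2}\cosh(st)\,dt\,ds=\frac{\varphi(z)\rho_\tau}2.\tag{3}$$
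For $m>0$ we have
$$\sup_tP\big(|e'W+t|\le|\gamma(W)|/m\big)\le C/m.\tag{4}$$
Indeed, on the shell $k-1\le\|W\|<k$, the event lies in a set of volume at most $Ck^{d+1}/m$, on which the density is at most $Ce^{-(k-1)^2/8}$. Summing over $k\ge1$ gives (4).

**Lemma B.1.** *Let $U(\xi)=\Phi(-e'\xi)+D(\xi)$, where $D$ is continuously differentiable and $|D(\xi)|+\|\nabla D(\xi)\|\le N\exp(\|\xi\|^2/5)$. Then both $P(U<\tau)$ and $P(U\le\tau)$ equal*
$$2\tau-E\,U(ze+\zeta)+O(N^2).$$
*If $D=\nu*\varphi_d$ for a bounded measurable $\nu$, one can take $N=CE|\nu(W)|$.*

*Proof.* Put $s=e'\xi$ and $y=\Phi(-s)-\tau$. Then $U-\tau=y+D$, and $y$ is uniform on $(-\tau,1-\tau)$ and independent of $\zeta$.

If $|s-z|>1$, then $|y|\ge c$. By Markov's inequality, the probability that this happens and the signs of $y+D$ and $y$ differ is at most $CE D^2\le CN^2$.

Now fix $\zeta$ and consider $|s-z|\le1$. There, $|D|+\|\nabla D\|\le M:=CN\exp(\|\zeta\|^2/5)$. Let $D_0=D(ze+\zeta)$. If the signs of $y+D$ and $y+D_0$ differ, then $|y|\le M$. This gives $|s-z|\le CM$, and hence $|y+D_0|\le|D-D_0|\le CM^2$. That event has conditional probability $O(M^2)$. Finally,
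$$P(y<-D_0,\ |s-z|\le1\mid\zeta)-P(y<0,\ |s-z|\le1)=-D_0+O(D_0^2),$$
because the error is zero for small $|D_0|$ and is always at most $|D_0|$. Since $EM^2\le CN^2$, both probabilities equal $\tau-ED_0+O(N^2)$, which is the stated expression.

The last assertion follows from
$$(1+\|w-\xi\|)\varphi_d(w-\xi)\le C\exp(-\|w-\xi\|^2/3)$$
and the inequality $\|w\|^2/8\le\|w-\xi\|^2/3+\|\xi\|^2/5$. ∎

If $w\mid\zeta\sim N(ze+\zeta,I_d)$, then $w$ has the law of $Y$. The next lemma will therefore evaluate $EU(ze+\zeta)$.

**Lemma B.2.** *Uniformly in $m>0$ and $t\in[-\infty,\infty]$,*
$$P\big(e'Y+\gamma(Y)/m+t\le0\big)=\Phi(-z-t)-\frac{\varphi(z)\chi}m+O\Big(\frac1{m^2}+\frac{\min(|t|,1)}m\Big).$$

*Proof.* The claim is trivial for infinite $t$. Otherwise, put $Y_1=e'Y$, $Y_\perp=Y-Y_1e$ and $y_0=-t-\gamma(Y_\perp)/m$. We have $|\gamma(Y)-\gamma(Y_\perp)|\le C_0|Y_1|\,\|Y\|$ for some $C_0$. Discard the event $C_0\|Y\|>m/2$, which has probability $O(m^{-2})$.

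The event in the lemma can then differ from $\{Y_1\le y_0\}$ only when
$$|Y_1-y_0|\le C_0|Y_1|\,\|Y\|/m\le|Y_1|/2 .$$
In that case $\frac23|y_0|\le|Y_1|\le2|y_0|$. Given $Y_\perp$, this confines $Y_1$ to a set of length at most $C|y_0|(|y_0|+\|Y_\perp\|)/m$, on which its density is at most $C\exp(-y_0^2/9)$. The conditional probability is thus at most $C\min(|y_0|,1)(1+\|Y_\perp\|)/m$. Its expectation is within the stated error.

It remains to expand $P(Y_1\le y_0)=E\,\Phi(-z-t-\gamma(Y_\perp)/m)$. Apply Taylor's theorem, using $E\gamma(Y_\perp)=\chi$ and $|\varphi(z+t)-\varphi(z)|\le\min(|t|,1)$. ∎

### B.2 The lower bound

By the implicit function theorem, there is a local sequence for each $\mu\in\mathbb R^d$. Every sequence in $\bar\Theta_n(B)$ has a local subsequence. Given a local sequence, define the linear bijection
$$a_n(\beta,\eta)=\sqrt n\,(R^+)'(\beta-A_\eta\mu)+nG_0\eta,\qquad(\beta,\eta)\in\mathbb R^d\times\mathbb R^J .$$
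When $h$ is bounded and $h-Rx\to0$, a second-order expansion of $g$ gives
$$n\eta'G_0'(\vartheta-\theta_0)=\eta'v+\tfrac12x'A_\eta x+o(\|\eta\|).$$
Subtracting the same expansion at $\theta_n$ yields
$$a_n(\beta,\eta)'(\vartheta-\theta_n)=\beta'w+\tfrac12w'A_\eta w+\eta'v+o(\|\beta\|+\|\eta\|),\qquad w=x-\mu.\tag{5}$$
For efficient $\Pi$, (5) holds in quasi-posterior probability. Note also that $a'\theta<\phi^*_\tau(a)$ if and only if $\Pi_n(a'(\vartheta-\theta)\le0\mid\mathcal X_n)<\tau$.

**Lemma B.3.** *Let Assumptions 1 and 2 hold, let $\Pi$ be efficient, and let $\|\eta\|=1$. There is a Markov kernel $F_x$ from $\mathbb R^d$ to $[-\infty,\infty]$ with the following properties. For any $\mu$, draw $w\mid\xi\sim N(\xi,I_d)$ and $u\mid w,\xi\sim F_{\mu+w}$. Then:*

*(i) $Ef(|u|)\le S(f)$ for every nondecreasing, left-continuous $f\ge0$, extended to $\infty$ by its limit.*

*(ii) For every $\beta$ and either sign, $U(\xi)=P\big(\beta'w\pm(\frac12w'A_\eta w+u)\le0\mid\xi\big)$ satisfies $P(U<\tau)\le\tau+\delta(\Pi)$.*

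*Proof.* There are $\epsilon_n\to0$ and events $E_n$ of probability tending to one on which two bounds hold. The distance in the definition of efficiency is at most $\epsilon_n$, and $|\Gamma_n(h)-\Delta_n'h+\frac12h'H_0h|\le\epsilon_n$ for $\|h\|\le1/\epsilon_n$.

Choose reference samples in $E_n$ at which $\Delta_n$ is bounded. Pass to a subsequence along which $\Delta_n\to\Delta^*$ and the quasi-posterior law of $(h,\eta'v)$ converges weakly on $\mathbb R^K\times[-\infty,\infty]$. The limit is the law of some $(Rx,u)$ with $x\sim N(R'\Delta^*,I_d)$. Let $F_x$ be the conditional law of $u$ given $x$. We keep to this subsequence from now on.

Take any other samples in $E_n$, along a further subsequence, with $\Delta_n\to\Delta$. Because the prior is nonrandom, their quasi-posteriors have densities proportional to $\exp\{(\Delta-\Delta^*)'h+o(1)\}$ with respect to the reference quasi-posteriors, uniformly for bounded $h$. They are also tight. Hence they converge weakly to the law of $(Rx,u)$ with
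$$x\sim N(R'\Delta,I_d),\qquad u\mid x\sim F_x .$$

Fix a local sequence with parameter $\mu$, and let $U_n=\Pi_n(a_n(\beta,\pm\eta)'(\vartheta-\theta_n)\le0\mid\mathcal X_n)$. By (5) and the portmanteau theorem for closed sets, $\limsup U_n\le U(R'\Delta-\mu)$ along all such samples. The function $U$ is continuous. By contiguity, $\Delta_n$ is tight and $P(E_n)\to1$ under $P_{n,\theta_n}$. It follows that $U_n\le U(Z_n-\mu)+o_P(1)$ under that law. Since $Z_n-\mu\rightsquigarrow\xi$,
$$\liminf P_{n,\theta_n}(U_n<\tau)\ge P(U<\tau),$$
which proves (ii).

For (i), apply the same argument to the bounded lower semicontinuous function $\min\{f(|u|),B\}$. Then use $|\eta'v|\le\|v\|$ and let $B\to\infty$. ∎

**Proof of Theorem 2.** Choose $\eta,e_1,e_2$ attaining $\omega$, and take $F_x$ from Lemma B.3.

*Step 1: a bound at each $\mu$.* Fix $m\ge1$. Apply Lemma B.3(ii) with $\beta=me$ in two cases: $e=e_1$ with the plus sign, and $e=e_2$ with the minus sign. Correspondingly, put $\gamma(w)=\pm\frac12w'A_\eta w$. The two values of $\chi$ sum to $\omega$.

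In either case $U(\xi)=\Phi(-e'\xi)+(\nu*\varphi_d)(\xi)$, where
$$|\nu(w)|\le1\{m|e'w|\le2|\gamma(w)|\}+r_\mu(w),\qquad r_\mu(w)=F_{\mu+w}\{u:2|u|\ge m|e'w|\}.$$
Let $N_\mu=Er_\mu(W)$. Lemma B.1 and (4) give
$$\delta(\Pi)\ge\tau-P\big(e'Y+\gamma(Y)/m\pm u/m\le0\big)-C(m^{-2}+N_\mu^2),\qquad u\mid Y\sim F_{\mu+Y}.\tag{6}$$

We need two bounds on $N_\mu$. Since $0\le r_\mu\le1$ and $P(|e'W|\le\epsilon)\le\epsilon$, we have $N_\mu\le\epsilon+\epsilon^{-1}E[|e'W|r_\mu(W)]$ for every $\epsilon>0$. Therefore
$$N_\mu^2\le4E\big[|e'W|\,r_\mu(W)\big].\tag{7}$$
Next, $W$ is the sum of two independent $N(0,2I_d)$ vectors. Conditioning on one of them shows that Lemma B.3(i) also holds for $u\mid W\sim F_{\mu+W}$. Hence
$$N(m):=\sup_{\mu,e}N_\mu\le\epsilon+\bar S(m\epsilon/2)\quad\text{for every }\epsilon>0.\tag{8}$$

*Step 2: averaging over $\mu$.* Let $\bar F_k$ be the average of $F_x$ over $x\in[-k,k]^d$, and let $V_k\sim\bar F_k$. The average of $F_{\mu+w}$ over $\mu\in[-k,k]^d$ is within $C\|w\|/k$ of $\bar F_k$ in total variation. So when we average (6) and (7) over this cube, we may replace $u$ by a copy of $V_k$ independent of $Y$ and $W$. The error vanishes as $k\to\infty$.

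Along a subsequence, $V_k\rightsquigarrow V$ on $[-\infty,\infty]$. The law of $V$ does not depend on $m$ or $e$. Averaging Lemma B.3(i) for truncated $f$, and then applying the portmanteau and monotone convergence theorems, gives
$$Ef(|V|)\le S(f).\tag{9}$$

Put $\Psi(m)=E\psi(V/m)$ and $\Psi_1(m)=E\min(|V|/m,1)$. For $t\in[0,\infty]$,
$$P(|e'W|\le2t)\le C\min(t,1),\qquad E\big[|e'W|\,1\{|e'W|\le2t\}\big]\le C\psi(t).$$
By the first inequality, the limiting average of $N_\mu^2$ is at most $CN(m)\Psi_1(m)$. By the second and (7), it is also at most $C\Psi(m)$.

Apply Lemma B.2 with $t=\pm V_k/m$ to the averaged form of (6), and let $k\to\infty$. Taking the mean of the two cases, we obtain for every $m\ge1$
$$\delta(\Pi)+\Psi(m)\ge\frac{\varphi(z)\,\omega}{2m}-C\Big[\frac1{m^2}+\frac{\Psi_1(m)}m+\min\{\Psi(m),\,N(m)\Psi_1(m)\}\Big].\tag{10}$$

*Step 3: part (a).* Write $S=S_1$. Then $\Psi_1(m)\le S/m$ and $\bar S(t)\le S/t$. Taking $\epsilon=\{(1+S)/m\}^{1/2}$ in (8) shows that the bracket in (10) is at most $C\{(1+S)/m\}^{3/2}$. Its integral over $m\ge m_0:=(1+S)^3$ is bounded by a constant that does not depend on $S$. By (3) and (9),
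$$\int_0^\infty\Psi(m)\,dm=I_\psi E|V|\le I_\psi S .$$
Integrating (10) over $[m_0,m_1]$ therefore gives
$$m_1\delta(\Pi)+I_\psi S\ge\tfrac12\varphi(z)\,\omega\log(m_1/m_0)-C .$$
Choose $m_1$ so that the right side equals $I_\psi S+1$. Then, by (3),
$$\delta(\Pi)\ge1/m_1=c\,(1+S)^{-3}\exp(-\rho_\tau S/\omega).$$

*Step 4: part (b).* Since $\Psi_1^2\le C\Psi$, the bracket in (10) is at most $C\{m^{-2}+\Psi(m)\}$. For small $\delta$, take $m=\varphi(z)\omega/(4\delta)$. Then (10) gives $\Psi(m)\ge c\delta$. For $q\le2$ we have $\psi(t)\le C|t|^q$, so
$$S_q\ge E|V|^q\ge c\,\delta m^q\ge c\,\delta^{1-q}.$$
For $q>2$, use $E|V|^q\ge(EV^2)^{q/2}$.

*Step 5: part (c).* Suppose $\delta(\Pi)=0$ and $\bar S(t)\le\sigma/t$ for all $t\ge t_0$. By (9) and (3),
$$\Psi(m)=\int_0^\infty\psi'(s)P(|V|>ms)\,ds\le\psi(t_0/m)+\sigma I_\psi/m .$$
Also $\Psi_1(m)=O(m^{-1}\log m)$, and $N(m)=O(m^{-1/2})$ by (8). Multiply (10) by $m$ and let $m\to\infty$. This gives $\sigma I_\psi\ge\varphi(z)\omega/2$, that is, $\sigma\ge\omega/\rho_\tau$. ∎

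### B.3 Kernel priors

**Lemma B.4.** *Let Assumptions 1–3 hold. Let $\Pi_n$ have density proportional to $\pi_0(\theta)k_n(ng(\theta))$, where $k_n$ is the bounded density of a random vector $V_n\in\mathbb R^J$. Suppose that, for all $B,\epsilon>0$,*
$$E\exp(B\|V_n\|/\sqrt n)\to1,\qquad e^{B\sqrt n}\sup_{\|v\|\ge\epsilon n}k_n(v)\to0.\tag{11}$$
*Then the quasi-posterior law of $(x,v)$ is within $o_P(1)$ of $N(Z_n,I_d)\otimes k_n$ in total variation, and $\Pi$ is efficient.*

*Proof.* We may work on events on which the $O_P(1)$ terms in the assumptions are bounded by a constant and the $o_P(1)$ terms tend to zero. Consider the measure $n^{d/2+J}e^{\Gamma_n(h)}\pi_0(\vartheta)k_n(ng(\vartheta))\,d\vartheta$.

Fix $r>0$. By compactness, there is $\epsilon>0$ such that each $\vartheta$ with $\|\vartheta-\theta_0\|\ge r$ satisfies either $\|g(\vartheta)\|\ge\epsilon$ or $Q(\vartheta)\le Q(\theta_0)-\epsilon$. The first set has vanishing measure, by (11) and the bound $\Gamma_n\le C\sqrt n$.

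For small $\epsilon$, the set $\{\|g\|<\epsilon\}$ is covered by finitely many charts in which $g$ forms $J$ of the coordinates. So $n^J\int_{\|g\|<\epsilon}k_n(ng)\,d\vartheta=O(1)$. Since $\Gamma_n\le-n\epsilon/2$ on the second set, its remaining part has vanishing measure as well. We may thus restrict to $\|\vartheta-\theta_0\|<r_n$, where $r_n\to0$ slowly and $\sqrt nr_n\to\infty$.

On this set, change variables to $(x,v)$ and put $y=v/\sqrt n$. The measure becomes $\{c+o(1)\}e^{\Gamma_n(h)}k_n(v)\,dx\,dv$, and
$$h=Rx+G_0(G_0'G_0)^{-1}y+o(\|x\|+\|y\|).$$
For a large constant $B$, the inequality $\|x\|\ge B\|y\|$ implies $h'H_0h\ge\|x\|^2/2$. Assumption 2(a) then gives $\Gamma_n(h)\le C-\|x\|$. If $\|x\|<B\|y\|$, Assumption 3 gives $\Gamma_n(h)\le C(1+\|y\|)$. In both cases,
$$\Gamma_n(h)\le C-\|x\|+C\|y\|.$$
By (11), under $k_n$ we have $y\to0$ in probability, and $\exp(C\|y\|)$ is uniformly integrable for large $n$. For bounded $x$ and $y\to0$, we have $\Gamma_n(h)=Z_n'x-\|x\|^2/2+o(1)$. Hence $e^{\Gamma_n(h)}$, set to zero outside the restricted set, differs from $\exp(Z_n'x-\|x\|^2/2)$ by $o(1)$ in $L^1(k_n(v)\,dx\,dv)$.

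Normalizing proves the first claim. Efficiency follows because $h-Rx\to0$ in quasi-posterior probability. ∎

We record how this lemma determines slack and coverage. Suppose $V_n\rightsquigarrow V$, where $V$ has a density. Then $S(f)=Ef(\|V\|)$. Take a local sequence and nonzero vectors $a_n=a_n(\beta_n,\eta_n)$. After rescaling and passing to a subsequence, $(\beta_n,\eta_n)\to(\beta,\eta)\ne0$. By (5) and contiguity, under $P_{n,\theta_n}$,
$$\Pi_n\big(a_n'(\vartheta-\theta_n)\le0\mid\mathcal X_n\big)\rightsquigarrow U(\xi)=P\big(\beta'w+\tfrac12w'A_\eta w+\eta'V\le0\mid\xi\big).\tag{12}$$
Here $w\mid\xi\sim N(\xi,I_d)$, the vector $V$ is independent of $(w,\xi)$, and the variable on the right has no atoms. Consequently,
$$\sup_{(\beta,\eta)\ne0}P(U<\tau)\le\tau+\delta(\Pi)\le\sup_{(\beta,\eta)\ne0}P(U\le\tau).\tag{13}$$
The first inequality also holds when $V=0$, by the portmanteau theorem for closed sets. If $\eta=0$, both probabilities equal $\tau$. Otherwise we normalize so that $\|\eta\|=1$ and $\beta=me$ with $m\ge0$.

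**Lemma B.5.** *Let $X$ be a symmetric real random variable, independent of $(w,\xi)$, where $w\mid\xi\sim N(\xi,I_d)$. Put $U(\xi)=P(me'w+\gamma(w)+X\le0\mid\xi)$ and $\Psi=E\psi(X/m)$, with $\Psi=\psi(\infty)$ if $m=0$.*

*(i) For $m>0$, both $P(U<\tau)$ and $P(U\le\tau)$ equal*
$$\tau+\varphi(z)\chi/m-\Psi+O\big(m^{-2}+m^{-1}\Psi^{1/2}+\Psi^2\big).$$

*(ii) For each $\epsilon\in(0,1)$ there are $\epsilon'\in(0,\epsilon)$ and $L_0$ with the following property. Let $X$ have a density bounded by $1/L'$, where $L'\ge L_0$. If $\Psi\ge\epsilon'$, then $P(U\le\tau)\le\tau$. If $\Psi<\epsilon'$, then $m>0$,*
$$L'/m\le C_1\Psi^{1/2},\qquad\text{and}\qquad P(U\le\tau)\le\tau+\varphi(z)\chi/m-(1-\epsilon)\Psi,\tag{14}$$
*where $C_1$ depends only on $\tau$.*

*Proof.* (i) Write $U(\xi)=\Phi(-e'\xi)+D_1(\xi)+(\nu*\varphi_d)(\xi)$, where
$$D_1(\xi)=E\Phi(-e'\xi-X/m)-\Phi(-e'\xi),\qquad|\nu(w)|\le P\big(|e'w+X/m|\le|\gamma(w)|/m\big),$$
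with the expectation and probability taken over $X$. Symmetry of $X$ gives $|D_1|+\|\nabla D_1\|\le C\Psi$, and (4) gives $E|\nu(W)|\le C/m$. Apply Lemma B.1 with $N=C(\Psi+1/m)$, and then Lemma B.2 with $t=X/m$.

(ii) Since $P(|X|>L'/4)\ge1/2$, we have $\Psi\ge\frac12\psi(L'/(4m))$. For small $\epsilon'$, this gives the first inequality in (14). The remainder in (i) is then at most $C\Psi(L_0^{-2}+L_0^{-1}+\epsilon')$. The second inequality follows for small $\epsilon'$ and large $L_0$.

Fix this $\epsilon'$, and suppose the claim for $\Psi\ge\epsilon'$ fails along a sequence with $L'\to\infty$. Pass to a subsequence along which $e$ converges and $m$ converges in $[0,\infty]$.

If $m$ stays bounded, then $U(\xi)\to1/2$ for every $\xi$. So $P(U\le\tau)\to0$, a contradiction.

If $m\to\infty$, we may assume $X/m\rightsquigarrow X_\infty$ on $[-\infty,\infty]$. Then $U(\xi)\to E\Phi(-e'\xi-X_\infty)$. This limit is a continuous nonincreasing function of $e'\xi$, and its value at $e'\xi=z$ is at least $\tau+\epsilon'$. Hence $\limsup P(U\le\tau)<\tau$, again a contradiction. ∎

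**Proof of Theorem 1.** Here $V_n=s_nV_0$, where $s_n=\sqrt n/\lambda_n$ and $V_0$ has density proportional to $\kappa_p$. Since $\kappa_p(t)\le C\exp(-c\|t\|)$ and $\lambda_n\to\infty$, condition (11) holds. Lemma B.4 gives efficiency and $S_q=\lambda^{-q}E\|V_0\|^q$. The projections $\eta'V_0$ are symmetric, with densities and variances bounded uniformly over unit $\eta$.

Suppose first that $\lambda=0$. In deriving (12), normalize $(\beta_n,s_n\eta_n)$ instead of $(\beta_n,\eta_n)$. The quadratic term vanishes, and the limit is $U(\xi)=P(\beta'w+\eta'V_0\le0\mid\xi)$. If $\beta=0$, this equals $1/2$. Otherwise it is strictly decreasing in $e'\xi$, where $e=\beta/\|\beta\|$, and is at least $\tau$ at $e'\xi=z$. In both cases $P(U\le\tau)\le\tau$. This proves (a) and (c) for $\lambda=0$.

For $\lambda>0$, use Lemma B.5 with $X=\eta'V_0/\lambda$ and $\gamma(w)=\frac12w'A_\eta w$.

(a) Since $\delta(\Pi)\le1$, only small $\lambda$ needs proof. Apply Lemma B.5(ii) with $\epsilon=1/2$ and $L'=c/\lambda$. Either $P(U\le\tau)\le\tau$, or
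$$P(U\le\tau)-\tau\le C/m-c/(\lambda m)^2\le C\lambda^2 .$$
The claim follows from (13).

(b) If $e'A_\eta e=\operatorname{tr}A_\eta$ for every unit $e$, then $A_\eta=(\operatorname{tr}A_\eta)I_d$. For $d\ge2$ this forces $A_\eta=0$. So, changing the sign of $\eta$ if necessary, there are $e$ and $\eta$ with $\chi>0$. Put $s=\max(1,1/\lambda)$. Then $\Psi\le Cs^2/m^2$, and for $m\ge s$, Lemma B.5(i) and (13) give
$$\delta(\Pi)\ge\varphi(z)\chi/m-Cs^2/m^2 .$$
Take $m$ to be a sufficiently large constant multiple of $s^2$.

(c) By (12), the limiting noncoverage along a subsequence is at most the sum of $P(U\le\tau)$ at $(\beta,\eta)$ and at $(-\beta,-\eta)$. If $\eta=0$, this sum is $2\tau$. Otherwise the two cases have the same $\Psi$ and opposite values of $\chi$. For small $\lambda$, either alternative of Lemma B.5(ii) bounds the sum by $2\tau$. ∎

**Proof of Theorem 3.** The priors (2) satisfy (11), because $\|V_n\|=O(n^{1/4})$. Their limit is $V=b+V^\circ$, where $V^\circ$ has independent coordinates with density $k_{\sigma,L,T}$. We use Lemma B.5 with $X=\eta'V^\circ$ and $\gamma(w)=\frac12w'A_\eta w+\eta'b$.

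Let $\bar\chi$ be the maximum of $|\chi|$ over unit $e$ and $\eta$. If $J=1$, let $-b$ be the midpoint of the range of $\operatorname{tr}A_1-e'A_1e$, so that $\bar\chi=\omega/2$. If $J>1$, let $b=0$.

Some coordinate of $\eta$ satisfies $|\eta_j|\ge J^{-1/2}$. Since $k_{\sigma,L,T}\le1/(2L)$, the density of $X$ is bounded by $1/L'$ with $L'=L/\sqrt J$. Given $V_j^\circ$, symmetry of the other coordinates implies that $|X|\ge|\eta_jV_j^\circ|$ with probability at least $c_J$, where $c_1=1$ and $c_J=1/2$ for $J>1$. Therefore, for $m>0$,
$$\Psi\ge\frac{c_J\sigma}{\sqrt J\,m}\int_{L'/m}^{T/(\sqrt Jm)}\frac{\psi(t)}{t^2}\,dt.\tag{15}$$

Fix any $\sigma>\sqrt J\varphi(z)\bar\chi/(c_JI_\psi)$. For $J=1$, this condition is $\sigma>\omega/\rho_\tau$. Choose $\epsilon$ so small that
$$(1-\epsilon)\frac{c_J\sigma}{\sqrt J}\int_{C_1\sqrt\epsilon}^{1/\epsilon}\frac{\psi(t)}{t^2}\,dt\ge\varphi(z)\bar\chi .$$
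Then take $L=\max(\sigma,\sqrt JL_0)$, with $L_0$ from Lemma B.5(ii). None of these choices depends on $T$.

If $\Psi\ge\epsilon'$, then $P(U\le\tau)\le\tau$. If $\Psi<\epsilon'$ and $\sqrt Jm\le\epsilon T$, the same bound follows from (14) and (15). In the remaining case, (14) gives $P(U\le\tau)-\tau\le\varphi(z)\bar\chi/m\le C'/T$, where $C'$ does not depend on $T$. By (13),
$$\delta(\Pi)\le C'/T\qquad\text{for }L<T\le\infty.\tag{16}$$

(a) For small $\delta$, take $T=C'/\delta$. We have
$$E|V_j^\circ|^q\le L^q+\sigma\int_L^Tt^{q-2}\,dt .$$
This gives the upper bounds for $1\le q\le2$. For $q\ge2$, apply Theorem 1(a) with $\lambda=c\sqrt\delta$. The matching lower bounds are Theorem 2(a) and (b).

If $J=1$, the construction gives $S_1\le\sigma\log(1/\delta)+O(1)$ for every $\sigma>\omega/\rho_\tau$. Theorem 2(a) gives
$$S_1^*(\delta)\ge(\omega/\rho_\tau)\log(1/\delta)-O(\log\log(1/\delta)).$$
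Together these establish the limit.

(b) Take $T=\infty$ in (16). The tail statements follow from $P(|V_j^\circ|>t)=\sigma/t$ for $t\ge L$. A unit vector $a_n=a_n(\beta_n,\eta_n)$ has $\|\eta_n\|=O(1/n)$ and $\|\beta_n\|\le\|R'a_n\|/\sqrt n+O(1/n)$. Since $(w,v)$ is tight under the quasi-posterior, (5) gives the bound on the length.

(c) Here $V=b+V_0/\lambda$ with $b=-(d-1)\alpha$, and (11) holds as in Theorem 1. For all unit $e$ and $\eta$,
$$\chi=(d-1)\alpha'\eta+\eta'b=0 .$$
For small $\lambda$, both alternatives of Lemma B.5(ii) therefore give $P(U\le\tau)\le\tau$, so $\delta(\Pi)=0$. All moments of $V$ are finite. ∎
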